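# On the necessity of a common control function for suprema of DC functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions in DC semi-infinite programming assume that one convex function, the control function, convexifies all the data. We ask whether this assumption is forced by the requirement that suprema remain DC, and we prove that it is in three situations. First, a class of DC functions on an open convex set $U\subset\mathbb R^n$ has a common control if it is closed under adding affine functions, it is closed under continuous countable suprema, and membership in it is a local property. None of these conditions can be omitted. Second, without locality, the concave members of such a class still have a common control. Third, a continuous mapping $F$ from $U$ into a normed space $Y$ is DC in the sense of Veselý and Zajíček if and only if the single real function $\sup_{y\in B_{Y^*}}(\langle y,F(x)\rangle-b(y))$ is DC jointly in $x$ and the bounded right-hand side $b$.

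**Key words.** DC functions, control function, supremum function, semi-infinite programming, delta-convex mappings

**AMS subject classifications.** 26B25, 90C34, 90C26, 46B99

## 1. Introduction

A maximum of finitely many DC functions is DC [7]. Semi-infinite programming needs infinite suprema, and for these the property is lost: every bounded continuous function is a supremum of concave quadratics. Correa, López, and Pérez-Aros [3] recover it by taking all the data in the class $\Gamma_h$ of functions $f$ such that $f+h$ is convex, for one fixed convex function $h$. Their optimality conditions for semi-infinite and cone constraints rest on this hypothesis, and so does their later theory of $B$-DC mappings [4].

The other criteria we know for a supremum to be DC work in the same way. In [3, Proposition 2.2], which was recently extended to tangentially convex data [10], the individual controls are summable, and their sum is a common control. Lower-$\mathcal C^2$ functions locally have a quadratic control [11, Theorem 10.33]. The DC mappings of Veselý and Zajíček [12] are defined by requiring a common control for all normalized scalarizations. It is therefore natural to ask whether a common control is only a convenient device, or whether stability under suprema forces it. We have not found this question in the literature.

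We give two answers. Theorem 4.2 shows that a class of DC functions lies in a single $\Gamma_h$ if it is closed under affine perturbations and continuous countable suprema, and is defined by a local condition. Without locality the conclusion can fail (Example 4.6), but it still holds for the concave members of the class. This yields a necessary and sufficient form of the summability criterion (Corollary 4.3).

Theorem 5.1 needs no locality and concerns the system
$$\langle y,F(x)\rangle\le b(y),\qquad y\in B_{Y^*},$$
where $F$ is continuous with values in a normed space $Y$. If the residual of this system is DC in the pair $(x,b)$, then all its constraints locally share a control. Thus vector-valued delta-convexity is equivalent to the ordinary DC property of one explicit real function.

Section 2 fixes the notation and reduces the existence of a control to a local question. Section 3 builds finite maxima that detect the absence of a common control, and section 4 applies them to classes of DC functions. Section 5 treats DC mappings. Section 6 compares the results with earlier work and states their limits.

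## 2. Notation

Throughout, $U\subset\mathbb R^n$ is nonempty, open, and convex, and functions are real-valued. We write $\mathcal{DC}(U)$ for the differences of convex functions on $U$. For a convex $h$ we put
$$\Gamma_h(U):=\{f:\ f+h\text{ is convex on }U\}.$$
A convex function $h$ *controls* a family $\mathcal F$ on an open set $V\subset U$ if $f+h$ is convex on every segment in $V$, for all $f\in\mathcal F$. This is a local property, and it persists when a convex function is added to $h$.

Let $\Delta^2f(x,v):=f(x+v)+f(x-v)-2f(x)$. For a line $\ell$, we denote by $d_\ell$ the distance to $\ell$. If $f$ is DC, its second derivative along $\ell\cap U$ with respect to arc length is a signed Radon measure $f''_\ell$, and
$$\Delta^2f(x,v)=\int(\|v\|-\|z-x\|)^+\,df''_\ell(z)\qquad\text{if }[x-v,x+v]\subset\ell\cap U.\tag{2.1}$$

For $\mathcal F\subset\mathcal{DC}(U)$ and $x\in U$, let $\kappa(\mathcal F,x)\in[0,\infty]$ be the infimum of the numbers $L$ such that some $L$-Lipschitz convex function on $\mathbb R^n$ controls $\mathcal F$ on some punctured ball around $x$. If $n=1$ we also set
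$$j(\mathcal F,x):=\sup_{f\in\mathcal F}\big(f'_-(x)-f'_+(x)\big)^+,$$
and if $n\ge2$ we set $j(\mathcal F,x):=0$.

Suppose that $h$ controls $\mathcal F$ on a punctured ball around $x$ and that $j(\mathcal F,x)<\infty$. Then $h+j(\mathcal F,x)\|\cdot-x\|$ controls $\mathcal F$ on the whole ball. For $n\geq 2$ this holds because every segment is a limit of segments that miss $x$.

The gluing in the next lemma follows Hartman [7]; see also [13, Lemma 2.1].

**Lemma 2.1.** *If $\kappa(\mathcal F,x)$ and $j(\mathcal F,x)$ are finite at every $x\in U$, then $\mathcal F\subset\Gamma_h(U)$ for some convex $h$. If in addition both vanish at $\bar x$, then $h$ can be chosen differentiable at $\bar x$.*

*Proof.* Fix $\bar x\in U$ and a convex $h_0$ on $\mathbb R^n$ that controls $\mathcal F$ on an open ball $B$ around $\bar x$. Exhaust $U$ by compact convex sets $C_k\subset\operatorname{int}C_{k+1}$, with $\bar x\in\operatorname{int}C_1$ and $C_2\subset B$. A finite sum of local controls gives a convex $h_k$ on $\mathbb R^n$ that controls $\mathcal F$ near $C_{k+2}$. For large $M_k$, the convex function
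$$\tilde h_k:=\big(h_k-\max_{C_k}h_k+M_k\operatorname{dist}(\cdot,C_k)\big)^+$$
vanishes on $C_k$ and controls $\mathcal F$ near $C_{k+2}\setminus\operatorname{int}C_{k+1}$. The locally finite sum $h:=h_0+\sum_{k\ge1}\tilde h_k$ controls $\mathcal F$ on $U$ and equals $h_0$ near $\bar x$.

For the last assertion, choose $r_k\downarrow0$ and $2^{-k}$-Lipschitz convex functions $g_k$, with $g_k(\bar x)=0$, that control $\mathcal F$ on $\{0<\|x-\bar x\|<r_k\}$. Take
$$h_0:=\sum_{k\geq 1}\big(g_k+2^{1-k}\|\cdot-\bar x\|-2^{-k}r_{k+2}\big)^+.$$
The $k$th term controls $\mathcal F$ on $\{r_{k+2}<\|x-\bar x\|<r_k\}$, vanishes near $\bar x$, and is $3\cdot2^{-k}$-Lipschitz. Hence $h_0$ controls $\mathcal F$ near $\bar x$ and is differentiable at $\bar x$. ∎

## 3. Caps on a convex function

Let $\mathcal F\subset\mathcal{DC}(U)$ and let $H$ be continuous on $U$. Suppose that $f\in\mathcal F$, an affine function $a$, and a closed ball $B\subset U$ satisfy $f+a>H$ at the center of $B$ and $f+a<H$ on its boundary. The continuous function equal to $\max\{H,f+a\}$ on $B$ and to $H$ elsewhere is called an *$\mathcal F$-cap on $H$*. This is the bump construction of Perron's method [5].

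A convex function $H$ is *creased along* a line $\ell$ if $H-\varepsilon(\|\cdot\|^2+d_\ell)$ is convex for some $\varepsilon>0$. We shall see that an arbitrarily small crease lets caps display almost all the concavity of $f$ along a generic line.

A line $\ell$ is *regular* for a convex function $\psi$ if $\dim\partial\psi\le1$ everywhere on $\ell\cap U$, and $\psi$ is differentiable at all but countably many points of $\ell\cap U$. The set $\{\dim\partial\psi\ge k\}$ is covered by countably many Lipschitz surfaces of dimension $n-k$ [14]. By Eilenberg's inequality [6, 2.10.25], almost every line in any given direction is therefore regular for $\psi$. For $n=1$ the only line is regular.

**Lemma 3.1.** *Let $f=g-h$ with $g,h$ convex on $U$, let $\ell$ be regular for $g+h$, and let $\mu$ be the negative part of $f''_\ell$. Then for $\mu$-almost every $x_0$ there is an affine function $a_0$ with $a_0(x_0)=f(x_0)$ such that, for every $\varepsilon>0$,*
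$$f\le a_0+\varepsilon d_\ell\quad\text{near }x_0.\tag{3.1}$$

*Proof.* Let $e$ be a unit vector along $\ell$, and suppose first that $x_0$ is an atom of $\mu$. The sets $\partial g(x_0)$ and $\partial h(x_0)$ are parallel segments, possibly degenerate. Hence, for some vectors $p,\nu$ and some real $c$,
$$f(x_0+v)=f(x_0)+\langle p,v\rangle-c|\langle\nu,v\rangle|+o(\|v\|).$$
Since $x_0$ is an atom, $c>0$ and $\langle\nu,e\rangle\ne0$. Then $c|\langle\nu,v\rangle|+\varepsilon d_\ell(x_0+v)$ is a norm in $v$. It absorbs the remainder, which gives (3.1).

Let $\mu^+$ be the positive part of $f''_\ell$, so that $\mu^+\perp\mu$. At $\mu$-almost every nonatom $x_0$, the functions $g$ and $h$ are differentiable, and $\mu^+(I)\le\mu(I)$ for all small intervals $I\ni x_0$. The last fact is the differentiation theorem for measures, which on the line holds for uncentered intervals.

Let $a_0$ be the tangent of $f$ at such a point. Integrating twice gives $f\le a_0$ on $\ell$ near $x_0$. By upper semicontinuity of $\partial g$ and $\partial h$, the function $f-a_0$ is $\varepsilon$-Lipschitz near $x_0$. Projecting onto $\ell$ now gives (3.1). ∎

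**Proposition 3.2.** *Let $\mathcal F\subset\mathcal{DC}(U)$, let $V\subset U$ be open, and suppose that no $L$-Lipschitz convex function on $\mathbb R^n$ controls $\mathcal F$ on $V$. Then there are finitely many lines with the following property. For every convex $H$ on $U$ creased along them and every $\eta>0$, some maximum $u$ of finitely many $\mathcal F$-caps on $H$, with balls in $V$, satisfies $u\le H+\eta$ and is controlled on $V$ by no $L$-Lipschitz convex function on $\mathbb R^n$.*

*Proof.* We first choose the lines. The $L$-Lipschitz convex functions vanishing at the origin form a compact set for pointwise convergence. Hence there are $\gamma>0$, finitely many $f_i\in\mathcal F$, and nondegenerate segments $S_i=[x_i-v_i,x_i+v_i]\subset V$ such that
$$\min_i\Delta^2(f_i+h)(x_i,v_i)\le-\gamma\quad\text{for every $L$-Lipschitz convex }h.\tag{3.2}$$
After halving $\gamma$, this remains true under small translations of the segments.

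Write $f_i=g_i-h_i$ and $\psi:=\sum_i(g_i+h_i)$. We translate the segments one at a time so that the line $\ell_i$ through $S_i$ is regular for $\psi$. If $n\ge2$, we also require that $\ell_i$ differ from the earlier lines and miss their countably many points of nondifferentiability of $\psi$. Let $\mu_i$ be the negative part of $(f_i)''_{\ell_i}$, restricted to $S_i$.

There are disjoint Borel sets $E_i\subset S_i$ with the following property: each $\mu_j$ is carried by the union of those $E_i$ for which $\ell_i=\ell_j$, and $\mu_j\le\mu_i$ on each such $E_i$. If $n\ge2$, remove from $S_i$ its intersections with the other lines, which are not atoms. If $n=1$, assign each point to the first $\mu_i$ having the largest positive density with respect to $\sum_j\mu_j$.

By Lemma 3.1, we can choose compact sets $K_i\subset E_i$, consisting of points where (3.1) holds for $f_i$ and $\ell_i$, such that
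$$\max_j\|v_j\|\sum_i\mu_i(E_i\setminus K_i)<\gamma.\tag{3.3}$$

Now let $H$ and $\eta$ be given, and take $x_0\in K_i$. The crease provides $\varepsilon>0$ and an affine $a_1$ with $H\ge a_1+\varepsilon d_{\ell_i}+\varepsilon\|\cdot-x_0\|^2$ and equality at $x_0$. By (3.1),
$$f_i+a_1-a_0\le H-\varepsilon\|\cdot-x_0\|^2$$
on a small closed ball around $x_0$, again with equality at $x_0$. We take this ball inside $V$ and disjoint from the sets $K_j$, $j\ne i$. Adding a small positive constant, less than $\eta$, produces a cap that exceeds $H$ near $x_0$.

By compactness, finitely many such caps have a maximum $u$ that exceeds $H$ on every $K_i$. We raise them slightly, one at a time, so that no two of the affine functions used with $f_i$ agree at an atom of $\mu_i$. Each step excludes only countably many constants.

Near each point of $K_i$, the function $u-f_i$ is a maximum of some of these affine functions. Along $\ell_i$ it is thus locally affine there, except on a finite $\mu_i$-null set.

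Suppose that a convex $h$ controls $u$ on $V$. Then $h''_{\ell_i}\ge-(f_i)''_{\ell_i}$ near $\mu_i$-almost every point of $K_i$. Since also $h''_{\ell_i}\ge0$, we obtain $h''_{\ell_i}\ge\mu_i$ on $K_i$. The negative part of $(f_j+h)''_{\ell_j}$ on $S_j$ consequently has mass at most $\sum_i\mu_i(E_i\setminus K_i)$. By (2.1) and (3.3), $\Delta^2(f_j+h)(x_j,v_j)>-\gamma$ for every $j$. In view of (3.2), $h$ is not $L$-Lipschitz. ∎

## 4. Stable classes of DC functions

**Definition 4.1.** A nonempty family $\mathcal K$ of continuous functions on $U$ is a *stable class* if

- **(S1)** $f+a\in\mathcal K$ whenever $f\in\mathcal K$ and $a$ is affine;
- **(S2)** the supremum of a sequence in $\mathcal K$ belongs to $\mathcal K$ whenever it is finite and continuous.

It is *local* if, in addition,

- **(L)** a function on $U$ belongs to $\mathcal K$ whenever it coincides near each point with some member of $\mathcal K$.

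Each $\Gamma_h(U)$ is a local stable class of DC functions. Our first main result is a converse.

**Theorem 4.2.** *Let $\mathcal K\subset\mathcal{DC}(U)$ be a stable class and let $\emptyset\ne\mathcal F\subset\mathcal K$. Assume that $\mathcal K$ is local, or that all members of $\mathcal F$ are concave. Then $\mathcal F\subset\Gamma_h(U)$ for some convex function $h$ on $U$.*

*If, moreover, each member of $\mathcal K$ is controlled near $\bar x$ by some convex function differentiable at $\bar x$, then $h$ can be chosen differentiable at $\bar x$.*

*Proof.* We establish three claims.

*Claim 1. There is a convex $H_0$ such that, whenever $H-H_0$ is convex, $\mathcal K$ contains $H$ and all $\mathcal F$-caps on $H$.*

A convex function on $U$ is a countable supremum of affine functions, so $\mathcal K$ is closed under adding convex functions. Since its members are DC, it contains a convex function $H_0$, and hence $H$. Near each point, a cap coincides with $H$ or with $\max\{H,f+a\}$, which settles the local case. If $f$ is concave, then so is $f+a-H$. This function is positive at the center of the ball and negative on its boundary, hence negative outside. The cap then equals $\max\{H,f+a\}$ on all of $U$.

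*Claim 2. For every $x\in U$ there is $u\in\mathcal K$ with $\kappa(\{u\},x)\ge\kappa(\mathcal F,x)$.*

We may assume that $\kappa(\mathcal F,x)>0$. Take numbers $0\le L_k<\kappa(\mathcal F,x)$ increasing to $\kappa(\mathcal F,x)$. On any small punctured ball around $x$, the absence of an $L_k$-Lipschitz control is witnessed by finitely many segments, as in (3.2). So there are radii $r_k\downarrow0$ such that $\mathcal F$ has no $L_k$-Lipschitz control on the annulus
$$V_k:=\{z:\ r_{k+1}<\|z-x\|<r_k\}\subset U.$$

Enumerate as $\ell_1,\ell_2,\dots$ all the lines that Proposition 3.2 gives for the pairs $(V_k,L_k)$. They pass within distance $r_1$ of $x$, so
$$H:=H_0+\|\cdot\|^2+\sum_i2^{-i}d_{\ell_i}$$
is finite. It is creased along each of them.

Let $u_k$ be the function given by the proposition for $V_k$, $H$, and $\eta=1/k$. Then $u:=\sup_ku_k$ is a uniform limit of finite maxima of caps, so $u\in\mathcal K$. It equals $u_k$ on $V_k$, and hence has no $L_k$-Lipschitz control there. The claim follows.

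*Claim 3. For every $x\in U$ we have $j(\mathcal F,x)<\infty$.*

Suppose not. Then $n=1$, and we may take $x=0$. For every $M>0$ there is $g_M=f+a$, with $f\in\mathcal F$ and $a$ affine, such that $g_M(0)=0$ and $g_M(z)\le-M|z|$ near $0$.

In the concave case this inequality holds on $U$. Then $u:=\sup_k(g_k-1/k)$ is continuous, $u(0)=0$, and $u(z)\le-2\sqrt{|z|}$.

In the local case, start with any $u_0\in\mathcal K$ and $z_0>0$. Given $u_{k-1}$ and $z_{k-1}$, take $M>k$ larger than a Lipschitz constant of $u_{k-1}$ near $0$. For small $\eta\le2^{-k}$, the function $g_M+u_{k-1}(0)+\eta$ defines a cap $u_k\in\mathcal K$ on $u_{k-1}$, with $u_k\le u_{k-1}+\eta$ and with ball inside $(-z_{k-1},z_{k-1})$. Choose $z_k>0$ with $u_k(z_k)>u_{k-1}(z_k)$. Then $u:=\sup_ku_k$ is continuous, and $u(0)-u(z_k)\ge kz_k$ for all $k$.

In both cases $u\in\mathcal K$ is not locally Lipschitz, which is impossible for a DC function. This proves the claim.

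To conclude, note that $\kappa(\{u\},x)<\infty$ for every DC function $u$, because a convex function that is Lipschitz on a ball extends to $\mathbb R^n$ with the same constant. If $u$ has a control differentiable at $\bar x$, subtracting its tangent shows that $\kappa(\{u\},\bar x)=j(\{u\},\bar x)=0$. Both assertions now follow from Claims 2 and 3 and Lemma 2.1. ∎

In particular, data taken from any local stable class of DC functions on $\mathbb R^n$ satisfy the control hypothesis of [3, Assumption 5.1]. The second assertion gives the corresponding hypothesis of [3, Assumption 5.9].

The next result identifies the exact condition behind the summability criterion of [3, Proposition 2.2].

**Corollary 4.3.** *For a nonempty family of convex functions $h_t$, $t\in T$, on $U$, the following are equivalent:*

*(i) every finite-valued supremum of functions from $\bigcup_t\Gamma_{h_t}(U)$ is DC;*

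*(ii) every continuous function of the form $\sup_{k\in\mathbb N}(a_k-h_{t_k})$, with $a_k$ affine, is DC;*

*(iii) there is a convex $h$ on $U$ such that $h-h_t$ is convex for every $t$.*

*Proof.* Under (iii), each $\Gamma_{h_t}(U)$ lies in $\Gamma_h(U)$, which gives (i). Clearly (i) implies (ii). The functions in (ii) form a stable class containing the concave functions $-h_t$, so (ii) implies (iii) by Theorem 4.2. ∎

**Corollary 4.4.** *Let $\mathcal K\subset\mathcal{DC}(\mathbb R^n)$ be a local stable class that is invariant under translations. Then there is $\rho\ge0$ such that $f+\rho\|\cdot\|^2$ is convex for all $f\in\mathcal K$. If $\mathcal K$ is also a cone, then all its members are convex.*

*Proof.* Every translate of a common control is a common control, and so is a mollification of it. The latter has a bounded Hessian on the unit ball, so some $\rho\|\cdot\|^2$ controls $\mathcal K$ there. By translation it controls $\mathcal K$ everywhere. For a cone, apply this to $\lambda f$ and let $\lambda\to\infty$. ∎

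A lower bound on the Hessian is used in [3, Proposition 3.2] to produce a control. Every closed Hessian condition of the following kind that guarantees the DC property must also produce one.

**Corollary 4.5.** *Let $\mathcal G$ be a closed subset of $U\times\mathbb S^n$, where $\mathbb S^n$ is the space of symmetric matrices. Let $\mathcal K$ consist of the continuous functions $u$ such that $(x,\nabla^2\phi(x))\in\mathcal G$ whenever $\phi$ is $\mathcal C^2$ and $u-\phi$ has a local maximum at $x$. If all members of $\mathcal K$ are DC, then they have a common control.*

*Proof.* Properties (S1) and (L) are immediate. Viscosity subsolutions are preserved by finite maxima and locally uniform limits [5], so (S2) follows from Dini's theorem. Apply Theorem 4.2. ∎

None of the conditions in Definition 4.1 can be dropped from the local case of Theorem 4.2. The class $\mathcal{DC}(\mathbb R)$ satisfies (S1) and (L). The functions $x\mapsto2t-|x-t|$, $t\in\mathbb R$, have disjoint graphs and satisfy (S2) and (L). Neither family has a common control. The need for locality is less obvious.

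*Example 4.6.* Let $\mathcal K$ consist of the finite continuous suprema on $\mathbb R^n$ of sequences of functions
$$f(x)=\|x-c\|-\|x-c\|^{3/2}+a(x),\qquad c\in\mathbb R^n,\ a\text{ affine}.\tag{4.1}$$
This is a stable class, invariant under isometries. It has no common control, since the argument of Corollary 4.4 would make $s-s^{3/2}+\rho s^2$ convex on $(0,\infty)$. We show that every $u\in\mathcal K$ is nevertheless DC.

The gradient of $\|\cdot\|^{3/2}$ is globally Hölder. Hence the functions (4.1), and $u$, are semiconvex with a common modulus $C\sqrt r$. Such functions are locally Lipschitz and have sublinear directional derivatives [1, Chapters 2 and 3].

Fix $z$ and write $r=\|x-z\|$. Directional differentiability gives $\Delta^2u(x,x-z)=o(r)$. If $f\le u$ is of the form (4.1) and $f(x)\ge u(x)-r/8$, then
$$2r-2\|x-c\|-O(r^{3/2})\le\Delta^2f(x,x-z)\le r/4+o(r),$$
with remainders independent of $f$. Thus $\|x-c\|\ge r/2$ for small $r>0$.

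Now let $B$ be a ball of radius $r/10$ whose center is at a small distance $r$ from $z$. By the preceding estimate, $u$ is on $B$ a supremum of functions (4.1) with $\operatorname{dist}(c,B)\ge r/4$. Their Hessians on $B$ are at least $-3r^{-1/2}I$, while that of $\|\cdot-z\|^{3/2}$ is at least $0.7\,r^{-1/2}I$. So $5\|\cdot-z\|^{3/2}$ controls $u$ on a punctured ball around $z$. Sublinearity of $u'(z;\cdot)$ gives $j(\{u\},z)=0$, and $u$ is DC by Lemma 2.1.

## 5. DC mappings and right-hand side perturbations

Let $X$ and $Y\ne\{0\}$ be real normed spaces, and let $T:=B_{Y^*}$ be the closed dual unit ball. A real function on a convex subset of a normed space is DC if it is a difference of continuous convex functions. A continuous mapping $F$ into $Y$ is *DC* if there is a continuous convex $h$ such that $\langle y,F\rangle+h$ is convex for every $y\in T$ [12].

It is well known that it is not enough for each $\langle y,F\rangle$ to be DC. For instance, $F(x)=(x-\cdot)^+\in L^2(0,1)$ has $\langle y,F\rangle''=y$ on $(0,1)$, and no locally finite measure dominates the unit ball of $L^2$.

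Let $\iota:Y\to\ell_\infty(T)$ be the canonical isometry, and define the *residual*
$$R(x,b):=\sup_{y\in T}\big(\langle y,F(x)\rangle-b(y)\big),\qquad b\in\ell_\infty(T).$$

**Theorem 5.1.** *Let $F$ be a continuous mapping from a neighborhood of $\bar x\in X$ into $Y$. Then $F$ is DC near $\bar x$ if and only if $R$ is DC near $(\bar x,\iota F(\bar x))$.*

If $h$ controls $F$, then $R+h$ is continuous and convex. So only the converse needs proof, and we assume from now on that $R$ is DC near the given point.

After a translation we have $F(\bar x)=0$. There are then an open ball $B$ around $\bar x$, numbers $\delta>0$ and $N\ge1$, and a function $G$ on $B\times\{\|b\|_\infty\le\delta\}$ with these properties:

- $G+R$ and $G-R$ are convex;
- $|G|\le N$, and $G$ and $R$ are $N$-Lipschitz in $b$;
- $\|F\|\le\delta/4$ on $B$.

Consider a martingale $(X_t)_{t=0}^m$ with values in $B$, on a finite probability space without null points. Denote its filtration by $(\Sigma_t)$ and the conditional expectations by $\mathbb E_t$. Put
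$$F_t:=F(X_t),\qquad d_t:=\mathbb E_tF_{t+1}-F_t,\qquad\Lambda:=\mathbb E\sum_{t<m}\|d_t\|.$$
Following Kalton, Konyagin, and Veselý [8, Lemma 2.4 and Remark 2.8], we shall obtain a control from a uniform bound on $\Lambda$. The next lemma describes processes that can be realized, up to a small error, as values of $R$.

**Lemma 5.2.** *Let $w_t\in[0,\delta/2]$, $y_t\in T$, and $\beta_t\ge0$ be adapted processes. Suppose that for every time $s$ and every stopping time $\rho\ge s$,*
$$\mathbb E_s\langle y_s,F_\rho-F_s\rangle\le\mathbb E_s\Big[w_\rho-w_s+\sum_{s\le t<\rho}\beta_t\Big].\tag{5.1}$$
*Then*
$$\mathbb E\sum_{t<m}|\mathbb E_tw_{t+1}-w_t|\le2N\Big(1+\mathbb E\sum_{t<m}\beta_t\Big).$$

*Proof.* For $t\ge s$, consider the Snell envelope
$$A^s_t:=\max_{\rho\ge t}\ \mathbb E_t\Big[\langle y_s,F_\rho\rangle-w_\rho-\sum_{t\le r<\rho}\beta_r\Big].$$
It satisfies $\langle y_s,F_t\rangle-w_t\le A^s_t\le\delta$ and $\mathbb E_tA^s_{t+1}\le A^s_t+\beta_t$. By (5.1), $A^s_s=\langle y_s,F_s\rangle-w_s$.

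Set $b^s_s:=A^s_s$ and $b^s_{t+1}:=(1-\theta)A^s_{t+1}+\theta\delta$, where $\theta\in[0,1]$ is the least $\Sigma_t$-measurable choice for which $\mathbb E_tb^s_{t+1}\ge b^s_t$. By induction,
$$-\delta\le A^s_t\le b^s_t\le\delta,\qquad0\le\mathbb E_tb^s_{t+1}-b^s_t\le\beta_t.$$

Fix $M\in\mathbb N$. For each $s$ and each atom of $\Sigma_s$, choose $M$ points of $T$ within distance $1/M$ of the value of $y_s$ on that atom. We take all the chosen points to be distinct. At time $s$, select one point $\hat y_s$ among the $M$ points of the current atom, using a new independent uniform random variable, and enlarge the filtration accordingly.

Define $b_t\in\ell_\infty(T)$ by $b_t(\hat y_s):=b^s_t$ for $s\le t$, and $b_t:=\delta$ elsewhere. Then
$$|R(X_t,b_t)-w_t|\le\delta/M,\qquad\|\mathbb E_tb_{t+1}-b_t\|_\infty\le\beta_t+2\delta/M.$$
The first bound holds because $\langle y_s,F_t\rangle-b^s_t\le w_t$, with equality for $s=t$, and the unselected indices give negative values. The second holds because each new index is selected with conditional probability at most $1/M$.

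Write $G_t$ and $R_t$ for the values of $G$ and $R$ at $(X_t,b_t)$. Jensen's inequality for $G\pm R$, followed by the Lipschitz bounds, gives
$$|\mathbb E_tR_{t+1}-R_t|\le\mathbb E_tG_{t+1}-G_t+2N(\beta_t+2\delta/M).$$
Take expectations, sum over $t$, and let $M\to\infty$. ∎

*Proof of Theorem 5.1.* We shall superpose $k$ processes living on nested time scales. Each needs an allowance in (5.1), but they need it on disjoint time intervals, so one allowance serves them all. With random signs, their variations still add up at the rate $\sqrt k$.

Repeating each time does not change $\Lambda$. We may therefore assume that $m$ is even and that $\Sigma_{t+1}=\Sigma_t$, hence $d_t=0$, for even $t$. Rounding a stopping time $\rho$ down to an even number then gives a stopping time, and removes only a zero from the sequence $(d_t)_{t<\rho}$.

Fix an integer $k\ge768N^2$, and for $1\le i\le k$ put $\varepsilon_i:=k^{-i}$ and $\lambda_i:=k^{i-k}$. Then
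$$\varepsilon_i\lambda_i=k^{-k},\qquad\sum_i\varepsilon_i\le1,\qquad\sum_{i>j}\varepsilon_i\le\frac2k\varepsilon_j\le\varepsilon_j.\tag{5.2}$$

We construct nested partitions of $(0,m]$ into *blocks* $(\sigma,\tau]$ whose endpoints are even stopping times. Level $0$ has one block. Suppose that level $i$ has been built up to time $\sigma<m$, and let $\bar\tau$ be the first endpoint of level $i-1$ strictly after $\sigma$. On each atom of $\Sigma_\sigma$, choose $y\in T$ and an even stopping time $\tau\in(\sigma,\bar\tau]$ that maximize
$$D:=\mathbb E_\sigma\sum_{\sigma\le t<\tau}\big(|\langle y,d_t\rangle|-\lambda_i\|d_t\|\big).$$
The maximum exists by weak* compactness. It is nonnegative, as one sees by taking $\tau=\sigma+2$ and a functional norming $d_{\sigma+1}$. The next block of level $i$ is $(\sigma,\tau]$, with *functional* $y$ and *excess* $D$.

For stopping times $\rho$ and $\Sigma_\sigma$-measurable $z\in T$, maximality gives
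$$\mathbb E_\sigma\sum_{\sigma\le t<\rho}\big(|\langle z,d_t\rangle|-\lambda_i\|d_t\|\big)\le D\,\mathbf 1_{\{\rho>\sigma\}}\qquad\text{if }\sigma\le\rho\le\bar\tau,\tag{5.3}$$
$$\mathbb E_\tau\sum_{\tau\le t<\rho}\big(|\langle y,d_t\rangle|-\lambda_i\|d_t\|\big)\le0\qquad\text{if }\tau\le\rho\le\bar\tau.\tag{5.4}$$
Indeed, if (5.4) failed on an atom of $\Sigma_\tau$, continuing the block on that atom would increase $D$.

For $t\ge1$, let $y^i_t$ and $\tau^i_t$ be the functional and the right endpoint of the level $i$ block containing $t$. Let $D^i_t$ be the excess of the level $i$ block with left endpoint $t$, or $0$ if there is no such block. Define
$$Z^i_0:=0,\qquad Z^i_t:=\big\langle y^i_t,\,F_t-\mathbb E_tF_{\tau^i_t}\big\rangle,$$
$$\beta_t:=2k^{-k}\|d_t\|+\frac2k\sum_i\varepsilon_iD^i_t,\qquad V:=\mathbb E\sum_{t\text{ odd}}\sum_i\varepsilon_i|\langle y^i_t,d_t\rangle|.$$
Summing the definition of the excess over all blocks gives
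$$V=k^{1-k}\Lambda+\mathbb E\sum_t\sum_i\varepsilon_iD^i_t,\qquad\text{so that}\qquad\mathbb E\sum_t\beta_t=\frac{2V}k.\tag{5.5}$$

*Claim 1. Fix $s\ge1$ and a stopping time $\rho\ge s$. Write $z_i:=y^i_s$, $\tau_i:=\tau^i_s$, and $\tau_0:=m$. Then*
$$\sum_i\varepsilon_i\,\mathbb E_s\sum_{\tau_i\le t<\rho}|\langle z_i,d_t\rangle|\le\mathbb E_s\sum_{s\le t<\rho}\beta_t.$$

Since $s\le\tau_k\le\dots\le\tau_0$, the intervals $I_j:=[\tau_j,\min\{\rho,\tau_{j-1}\})$ are disjoint subsets of $[s,\rho)$, and $[\tau_i,\rho)=\bigcup_{j\le i}I_j$. On $I_j$ we estimate $z_j$ by (5.4). We estimate each $z_i$ with $i>j$ by (5.3), applied to the level $j$ block that starts at $\tau_j$. When $I_j$ is nonempty, both blocks have $\bar\tau=\tau_{j-1}$. By (5.2),
$$\sum_{i\ge j}\varepsilon_i\,\mathbb E_s\sum_{t\in I_j}|\langle z_i,d_t\rangle|\le\mathbb E_s\sum_{t\in I_j}\Big(2\varepsilon_j\lambda_j\|d_t\|+\frac2k\varepsilon_jD^j_t\Big)\le\mathbb E_s\sum_{t\in I_j}\beta_t.$$
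Summing over $j$ proves the claim.

*Claim 2. For every $\xi\in\{-1,1\}^k$, the process $w^\xi_t:=\sum_i\varepsilon_i(\xi_iZ^i_t)^+$ satisfies the hypotheses of Lemma 5.2 with this $\beta$ and suitable $y_t$.*

We have $|Z^i_t|\le\delta/2$, so $w_t^\xi\in[0,\delta/2]$. For $s=0$ take $y_0=0$. For $s\ge1$, in the notation of Claim 1, optional stopping gives
$$\mathbb E_s\langle z_i,F_\rho-F_s\rangle=\mathbb E_s\big[\mathbf 1_{\{\rho\le\tau_i\}}Z^i_\rho\big]-Z^i_s+\mathbb E_s\sum_{\tau_i\le t<\rho}\langle z_i,d_t\rangle.\tag{5.6}$$
Put $c_i:=\xi_i\mathbf 1_{\{\xi_iZ^i_s>0\}}$ and $y_s:=\sum_i\varepsilon_ic_iz_i\in T$. Then $c_iZ^i_s=(\xi_iZ^i_s)^+$ and $c_iZ^i_\rho\le(\xi_iZ^i_\rho)^+$. Multiplying (5.6) by $\varepsilon_ic_i$, summing, and using Claim 1, we obtain (5.1).

*Claim 3. We have $\Lambda\le8N\sqrt{3k}\,k^{k-1}$.*

For odd $t$, the times $t$ and $t+1$ lie in the same block of each level, so $\mathbb E_tZ^i_{t+1}-Z^i_t=\langle y^i_t,d_t\rangle$. Moreover, $w^\xi-w^{-\xi}=\sum_i\xi_i\varepsilon_iZ^i$. Lemma 5.2 for $w^\xi$ and $w^{-\xi}$, together with (5.5), gives
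$$\mathbb E\sum_{t\text{ odd}}\Big|\sum_i\xi_i\varepsilon_i\langle y^i_t,d_t\rangle\Big|\le4N\Big(1+\frac{2V}k\Big).$$
By the Khintchine and Cauchy–Schwarz inequalities, the average of $|\sum_i\xi_i\alpha_i|$ over $\xi$ is at least $(3k)^{-1/2}\sum_i|\alpha_i|$. Hence, by the choice of $k$,
$$\frac V{\sqrt{3k}}\le4N+\frac{8NV}k\le4N+\frac V{2\sqrt{3k}}.$$
Thus $V\le8N\sqrt{3k}$, and the claim follows from (5.5).

Finally, for $x\in B$ let $-h(x)$ be the supremum of $\Lambda$ over all finite martingales in $B$ starting at $x$. By Claim 3, $h$ is bounded. If $x=\theta x_1+(1-\theta)x_2$ with $0<\theta<1$ and $x_1,x_2\in B$, a martingale may first move from $x$ to $x_1$ or $x_2$ and then continue almost optimally. This yields
$$\|\theta F(x_1)+(1-\theta)F(x_2)-F(x)\|\le\theta h(x_1)+(1-\theta)h(x_2)-h(x).$$
So $\langle y,F\rangle+h$ is convex for all $y\in T$. Being convex and bounded on an open ball, $h$ is continuous. ∎

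**Corollary 5.3.** *For a continuous $F:U\to Y$, with $U\subset\mathbb R^n$ open and convex, the following are equivalent:*

*(i) $F$ is a DC mapping on $U$;*

*(ii) $R$ is DC on $U\times\ell_\infty(T)$;*

*(iii) $(x,b)\mapsto\|\iota F(x)-b\|_\infty$ is DC on $U\times\ell_\infty(T)$;*

*(iv) $(x,z)\mapsto\phi(F(x),z)$ is DC on $U\times Z$ for every normed space $Z$ and every Lipschitz convex function $\phi$ on $Y\times Z$.*

*Proof.* If $h$ controls $F$ and $\phi$ is $L$-Lipschitz, then $\phi(F(x),z)+Lh(x)$ is a supremum of convex functions. So (i) implies (iv), which contains (ii) and (iii) as special cases.

Where $\|\iota F(x)-b\|_\infty<1$, we have $R(x,b)=\|\iota F(x)-b+\mathbf 1\|_\infty-1$. Thus either of (ii) and (iii) makes $F$ locally DC, by Theorem 5.1. A locally DC mapping on an open convex subset of $\mathbb R^n$ is DC [13, Corollary 2.5]. ∎

## 6. Concluding remarks

In [3, 4, 12] a common control is an assumption from which the stability of suprema or compositions is derived. Theorems 4.2 and 5.1 reverse this implication under the hypotheses stated. In particular, the control hypothesis of [3] cannot be replaced by membership in a more general local stable class of DC functions.

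The differentiable part of Theorem 4.2 concerns controls, not the data. The distinction matters, since Kopecká and Malý [9] constructed a DC function on $\mathbb R^2$ that is strictly differentiable at a point where none of its two-sided controls is.

Corollary 4.4 shows that every translation-invariant local stable cone with a nonconvex member contains a function that is not DC. For separately convex functions this was known, in the stronger form that the Hessian need not be a measure [2].

The closest antecedent of Theorem 5.1 that we know is the martingale description of DC mappings in [8], which supplies the last step of our proof. The new step is to bound the vector-valued quantity $\Lambda$ using only the scalar function $R$. The bound depends on $N$ alone, and so is independent of the dimensions of $X$ and $Y$.

Two questions remain. We have not classified the nonlocal stable classes, which by Example 4.6 need not lie in any $\Gamma_h$. Also, the proof of Theorem 5.1 uses the symmetry and convexity of $B_{Y^*}$ and the joint dependence on $(x,b)$. We do not know whether finite-dimensional spaces $Z$ suffice in Corollary 5.3(iv).
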